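# MEMORY THRESHOLDS FOR HOMOGENIZED TRANSFORMERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study what a collapsed cluster of tokens retains about its prompt, in the continuous-depth limit of a transformer with random attention and MLP layers. Local collapse within a prompt is known to be governed by a transverse Lyapunov exponent. We prove that the loss of the prompt is governed by the larger, longitudinal exponent $\lambda_\parallel$. Any two prompts with different token frequencies, passed through the same network, merge with probability one if $\lambda_\parallel<0$ and with probability zero otherwise. Between the two thresholds the network acts as a random hash: each prompt collapses to a point, and the joint law of these points has a limit that does not depend on how similar the prompts were. We also determine the depth at which this happens. Over a fixed vocabulary, a change of one token in a prompt of length $N$ first disappears from every position. It then reappears at all positions at depth $(\log N)/\lambda_\parallel$, with a Gaussian profile in a window of order $\sqrt{\log N}$.

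## 1 INTRODUCTION

In the particle description of a transformer, tokens move on a sphere as depth increases and often gather into one cluster (Geshkovski et al., 2025). This collapse is usually read as a loss of information. However, it only says that the tokens of one input agree with each other. The position of the cluster may still depend on the input, and a classifier that pools over tokens reads only that position.

We examine this distinction in the model of Anonymous (2027), which combines the homogenized attention of Koubbi et al. (2026) with the MLP noise of Agazzi et al. (2026); see also Scardala et al. (2027). That work computes two Lyapunov exponents at a synchronized state. The transverse exponent $\lambda_\perp$ is the threshold for local clustering. The longitudinal exponent $\lambda_\parallel$ describes infinitesimal displacements of a cluster that has already collapsed exactly.

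Our question is what the cluster remembers. We pass several prompts through one realization of the network and ask which of them end up in the same place, and how many layers it takes to tell the others apart.

### 1.1 CONTRIBUTIONS

The two exponents are

$$\lambda_\perp=\lambda_{\rm MLP}-\frac{(d-1)\sigma_V^2}{2d},\qquad \lambda_\parallel=\lambda_{\rm MLP}-\frac{\sigma_V^2}{d},$$

where $d$ is the dimension, $\sigma_V$ is the scale of the value matrices, and $\lambda_{\rm MLP}$ is the exponent without attention. We prove the following.

- Prompts with different token frequencies merge almost surely if $\lambda_\parallel<0$, and almost surely fail to merge if $\lambda_\parallel\ge0$ (Theorem 1). No closeness or genericity of the prompts is assumed. When $\lambda_{\rm MLP}>0$, erasing the prompt therefore takes $(d-1)/2$ times the attention variance needed to collapse its tokens.
- If $\lambda_\perp<0<\lambda_\parallel$, the clusters of any $k$ such prompts have a universal limiting law (Theorem 4).
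- In the same regime, frequency vectors at distance $\epsilon$ separate at depth $\log(1/\epsilon)/\lambda_\parallel$, with an explicit Gaussian profile (Theorem 6). A one-token edit is first suppressed by a power of the context length and then restored (Corollary 7).

### 1.2 RELATED WORK

Rank collapse and signal propagation in transformers are studied by Dong et al. (2021), Noci et al. (2022) and Cowsik et al. (2024). Clustering under resampled weights is studied by Fedorov et al. (2026) and in the works above. These results compare tokens within one input, or linearize around one input. We compare different inputs under the nonlinear dynamics, as Poole et al. (2016) did for wide networks without attention.

A second line of work compares prompts at fixed depth. Nikolaou et al. (2025) prove that analytic decoder transformers are almost surely injective. Hahn (2020) and Barbero et al. (2024) show that the effect of a single token can nevertheless vanish as the context grows. For our model, we determine when injectivity survives the limit of infinite depth, and at which depth a single token regains an effect of order one.

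Exactly collapsed prompts follow an isotropic Brownian flow. For them, the merging criterion belongs to the known theory of such flows (Raimond, 1999; Cranston et al., 2016). Recurrence and mixing of multi-point motions under a positive exponent go back to Baxendale & Stroock (1988) and Dolgopyat et al. (2004), whose use of negative moments we follow. The coexistence of transverse contraction and longitudinal expansion is familiar as synchronized chaos (Pecora & Carroll, 1998).

The new difficulty is that an actual prompt never collapses exactly, and the contraction acting on its tokens could also carry it into another prompt. This is a problem of non-convergence to a saddle, as in Pemantle (1990), but here the noise in the unstable direction vanishes at the saddle. We combine an invariant cone, a standard tool of hyperbolic dynamics, with the translation argument behind Steinhaus's theorem on difference sets.

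## 2 SETUP AND NOTATION

Fix a vocabulary of distinct points $v^1,\dots,v^n\in\mathbb S^{d-1}$, with $n\ge2$. A prompt is a finite sequence of these points. Attention is unmasked and equal tokens stay equal, so a prompt enters the dynamics only through its frequency vector $p$, which lies in the probability simplex $\mathcal P\subset\mathbb R^n$. The state is $X\in\mathcal M:=(\mathbb S^{d-1})^n$, where $X^i$ represents $v^i$. A token with $p_i=0$ is carried along without affecting the others.

Let $H$ be a $d\times d$ matrix with independent $\mathcal N(0,\sigma_H^2/d)$ entries. We regard the attention average

$$m[X,p](x):=\frac{\sum_l p_l\,e^{\langle Hx,X^l\rangle}X^l}{\sum_l p_l\,e^{\langle Hx,X^l\rangle}}$$

as a square-integrable function of $H$. The MLP covariance kernel has the form $\kappa(r)=\sum_{j\ge0}\kappa_jr^j$ with $\kappa_j\ge0$ (Anonymous, 2027, Lemma 10). Set $s:=\sigma_V^2/d$ and

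$$h(x):=(\sqrt{\kappa_j}\,x^{\otimes j})_{j\ge0},\qquad \psi[X,p](x):=\big(h(x),\sqrt s\,m[X,p](x)\big).$$

Let $W$ consist of $d$ independent cylindrical Wiener processes on the Hilbert space in which the feature $\psi$ takes values. Thus $dW[\psi]$ and $dW[\psi']$ have covariation $\langle\psi,\psi'\rangle I_d\,dt$. With $P_x:=I_d-xx^\top$, the model is

$$dX^i_t=P_{X^i_t}\,dW_t[\psi^i_t]-\frac{d-1}{2}\|\psi^i_t\|^2X^i_t\,dt,\qquad \psi^i_t:=\psi[X_t,p](X^i_t).\tag{1}$$

This is equation 5 of Anonymous (2027), with the Gaussian value matrix integrated out as in their Lemma 11. We write $X_t(p)$ for the solution started at $(v^1,\dots,v^n)$. All prompts are driven by the same $W$, since they pass through the same network.

**Standing assumptions.** We take $d\ge4$ and $\sigma_V,\sigma_H>0$. The kernel $\kappa$ belongs to $C^2([-1,1])$ and is neither a polynomial nor odd. This covers GELU with or without biases, and tanh with a bias.

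A synchronized configuration moves as one token in the isotropic flow with kernel $K(r):=\kappa(r)+sr$. The exponents of Anonymous (2027, Theorem 9) are

$$\lambda_\perp=\tfrac12\big[(d-3)\kappa'(1)-(d-1)K(1)\big],\qquad \lambda_\parallel=\tfrac12\big[(d-3)K'(1)-(d-1)K(1)\big].$$

In particular $\lambda_\parallel-\lambda_\perp=(d-3)s/2>0$. We also set $\sigma^2:=K(1)+K'(1)$.

## 3 MAIN RESULTS

We begin with a heuristic. If two prompts were exactly collapsed and infinitesimally close, their separation would be $\|z_0\|\exp(\lambda_\parallel t+\sigma B_t)$ for a Brownian motion $B$. This suggests $\lambda_\parallel=0$ as the threshold for merging. The argument cannot apply to all pairs, since a prompt and any reordering of it collapse to the same point whenever $\lambda_\perp<0$. The next theorem shows that equal frequencies are the only exception.

**Theorem 1.** *Let $p\ne q$ in $\mathcal P$, and let $i,j\in[n]$.*

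*(i) If $\lambda_\parallel\ge0$, then $\mathbb P\big(\|X^i_t(p)-X^j_t(q)\|\to0\big)=0$.*

*(ii) If $\lambda_\parallel<0$, then almost surely*

$$\lim_{t\to\infty}\frac1t\log\|X^i_t(p)-X^j_t(q)\|=\lambda_\parallel .$$

**Remark 2.** The theorem applies to any two finite sequences of unit vectors with different empirical measures, whatever their lengths. It suffices to take as vocabulary the vectors that occur in them. Positional information included in the embeddings is therefore allowed.

**Remark 3.** When $\lambda_\perp<0$, each prompt collapses at rate $\lambda_\perp$ (Lemma 13). Hence even in case (ii), the two clusters are exponentially far apart relative to their diameters.

*Proof sketch.* The main case is $\lambda_\perp<0$. For a configuration $X$, let $D(X):=\max_i\|X^i-X^1\|$. For two solutions $X,Y$ with frequencies $p,q$, put

$$z:=X^1-Y^1,\qquad \xi^i:=X^i-Y^i-z,\qquad \xi:=\max_i\|\xi^i\|,$$

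$$D:=D(X)+D(Y),\qquad \epsilon:=\|p-q\|,\qquad \eta:=D+\frac{\xi+\epsilon D}{\|z\|},\tag{2}$$

with $\eta=\infty$ if $z=0$. Small $\eta$ means that both clusters are tight and differ mainly by a translation. Once $\eta$ is small, it decays exponentially with high probability, and the heuristic becomes valid. If $\eta$ never becomes small, then $z$ decays at rate $\lambda_\perp$ or faster.

To exclude this alternative, suppose that a set of initial configurations of positive volume approaches $X$ that fast. This set overlaps its own small rotations, so a tight cluster and a rotated copy approach each other equally fast. But such a pair has small $\eta$, which makes this unlikely. Finally, the noise prevents two prompts with $p\ne q$ from staying in a set of zero volume. Appendix D contains the full proof.

## 4 THE LONGITUDINAL EXPONENT AS A RATE OF RESOLUTION

Throughout this section we assume $\lambda_\perp<0<\lambda_\parallel$, that is,

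$$\frac{2d}{d-1}\lambda_{\rm MLP}<\sigma_V^2<d\,\lambda_{\rm MLP}.$$

Define

$$b_K(r):=(d-2+r^2)K(r)-(d-1)K(1)r,\qquad a_K(r):=2(1-r^2)\big(K(1)-rK(r)\big),$$

and let $\pi$ be the probability measure on $(-1,1)$ given by

$$\pi(dr)\propto\frac1{a_K(r)}\exp\Big(\int_0^r\frac{2b_K}{a_K}\Big)dr.\tag{3}$$

**Theorem 4.** *For each $k\ge2$ there is an exchangeable law $\Pi_k$ on $k$-tuples of distinct points of $\mathbb S^{d-1}$, depending only on $d$ and $K$, with the following property. Fix $0<c<\lambda_\parallel$. Let $p^1,\dots,p^k\in\mathcal P$, possibly depending on $t$, have pairwise distances at least $e^{-ct}$. As $t\to\infty$, each $D(X_t(p^a))$ tends to zero in probability, and*

$$\big(X^1_t(p^1),\dots,X^1_t(p^k)\big)\Longrightarrow\Pi_k .$$

*Under $\Pi_2$, the overlap of the two points has law $\pi$.*

**Remark 5.** Two prompts that differ in one token thus become as far apart, in law, as two prompts with no token in common. Expanding (3) at $r=1$ shows that $\Pi_2(\|x-y\|\le b)$ is of order $b^{2\lambda_\parallel/\sigma^2}$ as $b\downarrow0$. This is the collision probability of the hash at precision $b$.

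The resolution $e^{-\lambda_\parallel t}$ is sharp, and the transition can be described exactly. Let $\Phi$ be the standard normal distribution function.

**Theorem 6.** *Let $p_N\ne q_N$ be any sequences in $\mathcal P$ with $L_N:=\log(1/\|p_N-q_N\|)\to\infty$. For $a\in\mathbb R$, set*

$$t_N:=\frac{L_N}{\lambda_\parallel}+a\,\sigma\sqrt{\frac{L_N}{\lambda_\parallel^3}}.$$

*Then, for all $i,j\in[n]$,*

$$\big\langle X^i_{t_N}(p_N),X^j_{t_N}(q_N)\big\rangle\Longrightarrow(1-\Phi(a))\,\delta_1+\Phi(a)\,\pi .$$

Replacing one token in a prompt of length $N$ gives $L_N=\log N+O(1)$. At the input, this edit is plainly visible at one position. The next result follows it through the network.

**Corollary 7.** *For each $N$, take two prompts of length $N$ that differ in exactly one position. Let $\Delta_t$ be the largest distance between their representations at corresponding positions. For every $c>0$,*

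$$\frac{\log\Delta_{c\log N}}{\log N}\longrightarrow\max\big\{c\lambda_\perp,\ \min\{c\lambda_\parallel-1,0\}\big\}\qquad\text{in probability}.$$

The limit decreases until $c=1/(\lambda_\parallel-\lambda_\perp)$ and returns to zero at $c=1/\lambda_\parallel$. The edited token is absorbed by the cluster, but in the process it displaces the cluster by an amount of order $1/N$, which later layers amplify. Thus two residual streams can agree at every position up to a negative power of $N$ and still separate afterwards. The proofs are in Appendix E.

## 5 CONCLUSION

In homogenized transformers, token collapse and the loss of the prompt have different thresholds. For $\lambda_\parallel<0$, all prompts merge. For $\lambda_\perp<0<\lambda_\parallel$, prompts with different frequencies do not merge, but the distances between their outputs eventually cease to reflect their similarity. This is consistent with the experiments of Scardala et al. (2027), in which training works best near $\lambda_\parallel=0$.

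**Limitations and future work.** We treat the continuous-depth model at initialization, and we prove nothing about training. The regularity assumption on $\kappa$ excludes ReLU. Section 4 is uniform in the prompts and their lengths but keeps the vocabulary fixed. Growing vocabularies and causal masks require further arguments.

## REFERENCES

A. Agazzi, G. Bruno, E. Mosig García, S. Saviozzi, and M. Romito. Stochastic scaling limits and synchronization by noise in deep transformer models. arXiv:2604.26898, 2026.

Anonymous. Clustering thresholds for homogenized transformers. Under review at ICLR, 2027.

D. G. Aronson. Non-negative solutions of linear parabolic equations. *Ann. Scuola Norm. Sup. Pisa*, 22, 1968.

F. Barbero et al. Transformers need glasses! Information over-squashing in language tasks. arXiv:2406.04267, 2024.

R. F. Bass. *Diffusions and Elliptic Operators*. Springer, 1998.

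P. H. Baxendale and D. W. Stroock. Large deviations and stochastic flows of diffeomorphisms. *Probab. Theory Related Fields*, 80, 1988.

A. Cowsik, T. Nebabu, X.-L. Qi, and S. Ganguli. Geometric dynamics of signal propagation predict trainability of transformers. arXiv:2403.02579, 2024.

M. Cranston, B. Gess, and M. Scheutzow. Weak synchronization for isotropic flows. *Discrete Contin. Dyn. Syst. B*, 21, 2016.

D. Dolgopyat, V. Kaloshin, and L. Koralov. Sample path properties of the stochastic flows. *Ann. Probab.*, 32, 2004.

Y. Dong, J.-B. Cordonnier, and A. Loukas. Attention is not all you need: pure attention loses rank doubly exponentially with depth. *ICML*, 2021.

L. Fedorov, M. E. Sander, R. Elie, P. Marion, and M. Laurière. Clustering in deep stochastic transformers. arXiv:2601.21942, 2026.

B. Geshkovski, C. Letrouit, Y. Polyanskiy, and P. Rigollet. A mathematical perspective on transformers. *Bull. Amer. Math. Soc.*, 62, 2025.

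M. Hahn. Theoretical limitations of self-attention in neural sequence models. *TACL*, 8, 2020.

M. Hairer and J. C. Mattingly. Yet another look at Harris' ergodic theorem for Markov chains. *Seminar on Stochastic Analysis, Random Fields and Applications VI*, 2011.

H. Koubbi, B. Geshkovski, and P. Rigollet. Homogenized transformers. arXiv:2604.01978, 2026.

N. V. Krylov. *Controlled Diffusion Processes*. Springer, 1980.

G. Nikolaou et al. Language models are injective and hence invertible. arXiv:2510.15511, 2025.

L. Noci et al. Signal propagation in transformers: theoretical perspectives and the role of rank collapse. *NeurIPS*, 2022.

L. M. Pecora and T. L. Carroll. Master stability functions for synchronized coupled systems. *Phys. Rev. Lett.*, 80, 1998.

R. Pemantle. Nonconvergence to unstable points in urn models and stochastic approximations. *Ann. Probab.*, 18, 1990.

B. Poole, S. Lahiri, M. Raghu, J. Sohl-Dickstein, and S. Ganguli. Exponential expressivity in deep neural networks through transient chaos. *NeurIPS*, 2016.

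O. Raimond. Flots browniens isotropes sur la sphère. *Ann. Inst. H. Poincaré Probab. Statist.*, 35, 1999.

M. Scardala, M. Romito, A. Agazzi, and G. Bruno. Clustering and trainability thresholds for deep stochastic transformers. arXiv:2612.46652, 2027.

## A THE PAIRWISE ESTIMATES

The *drift* and *variance* of a real Itô process are its $dt$ coefficient and the rate of its quadratic variation. A *pair* consists of two solutions $X,Y$ of (1) with the same noise, and with arbitrary frequencies and initial configurations. For a pair we use the notation (2), noting that $\xi\le D$. Constants may depend on $n$ and the model parameters, but not on the pair. We write $\operatorname{rate}(Z):=\limsup_{t\to\infty}t^{-1}\log\|Z_t\|$.

**Regularity.** Second derivatives of $x^{\otimes j}$ along the sphere have norm $O(j)$, and $\sum j^2\kappa_j<\infty$ because $\kappa\in C^2$. Hence $h$ is $C^2$, and we extend it to a $C^2$ map on the closed unit ball $\mathbb B$. The softmax weights and their first two derivatives in $(X,p,x)$ are bounded by $Ce^{C\|H\|}$. Therefore the coefficient

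$$\mathcal A[X,p](x):=\Big(P_x\otimes\psi[X,p](x),\ -\tfrac{d-1}2\|\psi[X,p](x)\|^2x\Big)$$

has a Lipschitz derivative on the convex set $\mathbb B^n\times\mathcal P\times\mathbb B$.

The standard Grönwall estimates then give a version of the solution that is jointly continuous in time, initial configuration and frequency. They also show that difference quotients converge in $L^2$, at each fixed time, whenever the base points and the directions converge. The limit $w_t\in T_{X_t}\mathcal M$ solves the *variational equation*, obtained by differentiating (1) in a direction $(w_0,\dot p)$ with $\sum_l\dot p_l=0$. Finally, solutions with the same frequency and different initial configurations never meet, since the logarithm of their distance has bounded drift and variance.

The first lemma is the overlap calculation of Anonymous (2027, Lemma 12), in a form that also applies across prompts.

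**Lemma 8.** *Let $x,y$ be tokens of the same or of different solutions, with features $\psi,\psi'$. Put*

$$r=\langle x,y\rangle,\qquad \alpha=\tfrac12(\|\psi\|^2+\|\psi'\|^2),\qquad \beta=\frac{\|\psi-\psi'\|^2}{\|x-y\|^2}.$$

*While $x\ne y$, the process $\log\|x-y\|$ has drift $\frac12[(d-2-r)\beta-(d-1)\alpha]$ and variance $\frac12(1+r)(\alpha+r\beta)$.*

*Proof.* We have $\operatorname{Tr}(P_xP_y)=d-2+r^2$, $\|P_xy\|^2=1-r^2$ and $\langle P_xy,P_yx\rangle=-r(1-r^2)$. Hence $r$ has drift $(d-2+r^2)\langle\psi,\psi'\rangle-(d-1)\alpha r$ and variance $2(1-r^2)(\alpha-r\langle\psi,\psi'\rangle)$. Substitute $\langle\psi,\psi'\rangle=\alpha-(1-r)\beta$ and apply Itô's formula to $\frac12\log(2-2r)$. □

For two synchronized configurations, $\alpha=K(1)$ and $\beta=(K(1)-K(r))/(1-r)$. Denote the resulting drift and variance by $\ell(r)$ and $\omega(r)$. Both are continuous on $[-1,1]$, and $\omega>0$ on $(-1,1]$. Moreover,

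$$\ell(r)=\lambda_\parallel+O(1-r),\qquad\omega(r)=\sigma^2+O(1-r),\qquad\ell(-1)=-\tfrac{d-1}4\big(\kappa(1)+\kappa(-1)\big)<0.\tag{4}$$

**Lemma 9.** *(i) For distinct tokens of one solution, $\log\|X^i-X^j\|$ has drift $\lambda_\perp+O(D(X))$ and bounded variance. In particular, these tokens never meet.*

*(ii) For a pair with $\eta\le1$, the process $\log\|z\|$ has drift $\ell(r)+O(\eta)$ and variance $\omega(r)+O(\eta)$, where $r=\langle X^1,Y^1\rangle$.*

*Proof.* Each attention average lies within $D(X)$ of $X^1$, so $\|\psi^i\|^2=K(1)+O(D(X))$. The MLP contributes $(\kappa(1)-\kappa(r))/(1-r)=\kappa'(1)+O(1-r)$ to $\beta$.

The derivative of $m$ in the query is a weighted covariance matrix of the tokens, multiplied by $H$. Its $L^2$ norm is $O(D(X)^2)$, which proves (i).

For (ii), let $a_l,a_l'$ be the softmax weights of $X^1,Y^1$ in their respective prompts, and let $m,m'$ be the averages. Then

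$$m-m'-z=\sum_la_l\xi^l+\sum_l(a_l-a'_l)(Y^l-Y^1).$$

Its $L^2$ norm is at most $\xi+CD(\|z\|+\xi+\epsilon)\le C\eta\|z\|$. Attention therefore contributes $s+O(\eta)$ to $\beta$. □

**Lemma 10.** *There is $c_0>0$ with the following property. For a pair, set $F:=D(\|z\|+\xi+\epsilon)$. Whenever $F<c_0\|\xi^i\|$, the process $\log\|\xi^i\|$ has drift $\lambda_\perp+O(F/\|\xi^i\|)$ and bounded variance. The same holds for the variational equation, with $w^i-w^1$ in place of $\xi^i$ and $F:=D(X)(\|w\|+\|\dot p\|)$.*

*Proof.* Let $G(X,p):=\mathcal A[X,p](X^i)-\mathcal A[X,p](X^1)$. At $X=(x,\dots,x)$, the derivatives through the bracketed arguments cancel. Thus $dG[w,\dot p]=\mathcal T(x)(w^i-w^1)$ there, where $\mathcal T(x)$ is the derivative in the query. The map $\mathcal T$ is Lipschitz and does not depend on $p$. Since $dG$ is Lipschitz, at a general point we have

$$dG(X,p)[w,\dot p]=\mathcal T(X^1)(w^i-w^1)+O\big(D(X)(\|w\|+\|\dot p\|)\big).\tag{5}$$

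Integrate (5) along the segment from $(Y,q)$ to $(X,p)$, using $\|z\|\xi\le F$. This shows that the Itô coefficients of $\xi^i$ are $\mathcal T(X^1)\xi^i+O(F)$.

With $a=X^i-X^1$ and $a'=Y^i-Y^1$, the spherical constraint gives

$$\langle\xi^i,X^1\rangle=-\tfrac12\langle a+a',\xi^i\rangle-\langle a',z\rangle=O(F).$$

So $\xi^i=u+O(F)$ for a vector $u$ tangent at $x=X^1$.

For such $u$, the drift part of $\mathcal T(x)u$ is $b=-\frac{d-1}2K(1)u$, and its diffusion part is

$$S=-(ux^\top+xu^\top)\otimes(h(x),\sqrt s\,x)+P_x\otimes(\partial_uh(x),0).$$

The two features are orthogonal, with squared norms $K(1)$ and $\kappa'(1)\|u\|^2$. Hence

$$\|S\|_{\rm HS}^2=\big(2K(1)+(d-1)\kappa'(1)\big)\|u\|^2,\qquad\|S^*u\|^2=\big(K(1)+\kappa'(1)\big)\|u\|^4.$$

As in Anonymous (2027, Lemma 26), the corresponding logarithmic drift is

$$\frac{\langle u,b\rangle}{\|u\|^2}+\frac{\|S\|_{\rm HS}^2}{2\|u\|^2}-\frac{\|S^*u\|^2}{\|u\|^4}=\lambda_\perp .$$

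This expression and the variance $\|S^*u\|^2/\|u\|^4$ are homogeneous of degree zero in $(u,b,S)$. For small $c_0$, changing their arguments by $O(F)$ changes them by $O(F/\|\xi^i\|)$.

For the variational equation, use (5) directly, together with $\langle w^i-w^1,X^1\rangle=\langle w^i,X^1-X^i\rangle=O(F)$. □

## B NONDEGENERACY OF THE NOISE

We use three classical facts, applied in charts. Consider a diffusion with locally Lipschitz coefficients whose covariance is nondegenerate on an open set $O$.

- **(E1)** It almost surely spends zero time in any given null subset of $O$ (Krylov, 1980, Chapter 2).
- **(E2)** If $O$ is connected and the diffusion starts in $O$, its law at any positive time charges every nonempty open subset of $O$ (Bass, 1998, Section I.8).
- **(E3)** For a small ball $U$ with closure in $O$, its law at time one dominates a positive multiple of volume on $U$, uniformly over starting points in $U$. This follows from interior lower bounds on the Dirichlet heat kernel (Aronson, 1968).

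Let $O_k:=\{Z\in(\mathbb S^{d-1})^k:Z^a\ne\pm Z^b\text{ for }a\ne b\}$. This set is connected, because its complement is a finite union of submanifolds of codimension $d-1$.

**Lemma 11.** *(i) The joint motion of finitely many solutions, with $k$ tokens in total, is nondegenerate on $O_k$. The process $(X,w)$ is nondegenerate on $\{X\in O_n,\ w^i\ne0\text{ for all }i\}\subset T\mathcal M$.*

*Moreover, the following hold almost surely, for almost every $t$.*

*(ii) No two tokens of these solutions are antipodal.*

*(iii) If $p\ne q$, then $(X_t(p),X_t(q))\in O_{2n}$.*

*(iv) If $X_t=X_t(p)$ and $\dot p\ne0$, then $w^i_t\ne0$ for all $i$.*

*Proof.* (i) Let $Z\in O_k$ and let $w^a$ be nonzero tangent vectors. Suppose that $\sum_a\big(\alpha_ah(Z^a)+\beta_a\partial_{w^a}h(Z^a)\big)=0$. Pairing with $y^{\otimes j}$ gives

$$\sum_a\langle Z^a,y\rangle^{j-1}\big(\alpha_a\langle Z^a,y\rangle+j\beta_a\langle w^a,y\rangle\big)=0$$

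for each of the infinitely many $j\ge1$ with $\kappa_j>0$. Choose $y$ close to $Z^b$ with $\langle w^b,y\rangle\ne0$, and divide by $\langle Z^b,y\rangle^{j-1}$. As $j\to\infty$, the terms with $a\ne b$ tend to zero, which forces $\beta_b=\alpha_b=0$.

The values and directional derivatives of the MLP field at these points therefore have a nondegenerate joint covariance. A field $f$ moves $(x,w)$ in the direction $\big(P_xf,\ P_x\partial_wf-(wx^\top+xw^\top)f\big)$, so the MLP noise alone spans both tangent spaces in the statement. The independent attention noise can only increase the covariance.

For the other parts we use a consequence of the occupation time formula: the diffusion coefficient of an Itô process vanishes at almost every time at which the process vanishes.

(ii) When $x+y=0$, the diffusion coefficient of $x+y$ is $P_x\otimes(\psi+\psi')$. It is nonzero, because $\|h(x)+h(-x)\|^2=2(\kappa(1)+\kappa(-1))>0$.

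(iii) Write $X=X(p)$ and $Y=X(q)$. We first show that the measures $\sum p_l\delta_{X^l_t}$ and $\sum q_l\delta_{Y^l_t}$ never agree. Tokens within a solution stay distinct, so agreement requires a bijection $\varphi:\operatorname{supp}p\to\operatorname{supp}q$ with $q_{\varphi(l)}=p_l$ and $Y^{\varphi(l)}_t=X^l_t$. The families $(X^l)$ and $(Y^{\varphi(l)})$, indexed by $\operatorname{supp}p$, solve the same closed equation. Their initial values differ because $p\ne q$, so they never meet.

Now put $\Lambda_X(y):=\sum_lp_le^{\langle y,X^l\rangle}$, so that $m[X,p](x)=\nabla\log\Lambda_X(Hx)$, and define $\Lambda_Y$ likewise. At almost every time with $X^i=Y^j$, the features of these two tokens agree. Since $HX^i$ has full support, this gives $\nabla\log\Lambda_X=\nabla\log\Lambda_Y$ everywhere. As $\Lambda_X(0)=\Lambda_Y(0)=1$, the two measures then have the same Laplace transform, which we have excluded. Together with (ii), this proves (iii).

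(iv) When $w^i=0$, its diffusion coefficient is $P_{X^i}\otimes\big(0,\sqrt s\,\nabla(\dot\Lambda/\Lambda_X)(HX^i)\big)$, where

$$\dot\Lambda(y):=\sum_l\big(\dot p_l+p_l\langle y,w^l\rangle\big)e^{\langle y,X^l\rangle}.$$

If this coefficient vanishes, then $\dot\Lambda/\Lambda_X$ is constant and equal to $\sum_l\dot p_l=0$. Exponentials with distinct frequencies are linearly independent over the polynomials, so $\dot p=0$. □

## C COLLAPSE AND THE INVARIANT CONE

The following bound requires control of a process only when it lies above a barrier.

**Lemma 12.** *Given $\gamma,\Gamma>0$, there are $\theta,C>0$ with the following property. Let $\tau$ be a stopping time, and let $R$ be the norm of a vector Itô process on $[0,\tau]$, with $R_0\le1$. Suppose that $\log R$ has drift at most $-\gamma$ and variance at most $\Gamma$ whenever $t<\tau$ and $R_t>1$. Then, for $A\ge3$,*

$$\mathbb P\big(R_t\ge Ae^{\gamma t}\text{ for some finite }t\le\tau\big)\le CA^{-\theta}.$$

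*Proof.* Take $\theta=2\gamma/\Gamma$. Let $f$ be a nondecreasing $C^2$ function that vanishes on $[0,2]$ and equals $R^\theta$ on $[3,\infty)$. The drift of $f(R)$ is nonpositive outside $[2,3]$ and at most a constant $C'$ inside. Hence $e^{-\theta\gamma t}\big(f(R_t)+C'/(\theta\gamma)\big)$, stopped at $\tau$, is a nonnegative supermartingale. The maximal inequality gives the claim. □

In the rest of this appendix we assume $\lambda_\perp<0$ and set $6\gamma:=\min\{-\lambda_\perp,\lambda_\parallel-\lambda_\perp\}$. We first need a global form of the local clustering result of Anonymous (2027, Theorem 1).

**Lemma 13.** *For every frequency vector and initial configuration, $D(X_t)\to0$ almost surely. For initially distinct tokens, $t^{-1}\log\|X^i_t-X^j_t\|\to\lambda_\perp$ almost surely.*

*Proof.* Suppose that $D(X_0)\le\delta$, and stop when $D(X_t)$ reaches $\delta^{3/4}e^{-3\gamma t}$. For small $\delta$, Lemma 9(i) allows us to apply Lemma 12 to each $\delta^{-7/8}e^{4\gamma t}\|X^i_t-X^1_t\|$, with $A=\delta^{-1/8}$. We may thus fix $\delta$ so that collapse has probability at least $1/2$.

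For an arbitrary $X_0$, identify coincident tokens and add their frequencies. Lemmas 9(i) and 11(i, ii), with (E2), give $\mathbb P(D(X_1)<\delta)>0$. This probability is lower semicontinuous in $X_0$, so it is bounded below on the compact set $\mathcal M$. The conditional probability of collapse given the past is therefore bounded below at all times, and Lévy's zero–one law gives almost sure collapse. The rate follows from Lemma 9(i) and the strong law for martingales. □

**Lemma 14.** *There are $\theta,C>0$ such that, for all small $\delta$, every pair with $\eta_0\le\delta$ satisfies*

$$\mathbb P\big(\eta_t\le3\delta^{1/4}e^{-\gamma t}\text{ for all }t\ge0\big)\ge1-C\delta^\theta .$$

*Proof.* Let $\tau$ be the first time at which one of the inequalities

$$D<\delta^{3/4}e^{-3\gamma t},\qquad\epsilon D<\delta^{1/2}e^{-2\gamma t}\|z\|,\qquad\xi<\delta^{1/4}e^{-\gamma t}\|z\|\tag{6}$$

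fails. It suffices to bound $\mathbb P(\tau<\infty)$. By Lemma 9(ii), $z$ does not vanish at any finite time up to and including $\tau$. Let $a$ range over the differences $X^i-X^1$ and $Y^i-Y^1$, and consider

$$R^{(1)}=\frac{e^{4\gamma t}\|a\|}{\delta^{7/8}},\qquad R^{(2)}=\frac{e^{3\gamma t}\epsilon\|a\|}{\delta^{5/8}\|z\|},\qquad R^{(3)}=\frac{e^{2\gamma t}\|\xi^i\|}{\delta^{3/8}\|z\|}.$$

All these processes start below one. We estimate their logarithmic drifts before $\tau$, writing $o(1)$ for terms that vanish uniformly as $\delta\to0$.

- By Lemma 9(i), the drift of $\log R^{(1)}$ is $\lambda_\perp+4\gamma+o(1)$.
- If $R^{(2)}>1$, then (6) gives $\|z\|\le\sqrt2\,\delta^{1/8}$. By Lemma 9 and (4), the drift of $\log R^{(2)}$ is $\lambda_\perp-\lambda_\parallel+3\gamma+o(1)$.
- If $R^{(3)}>1$, then $\xi\le D$ and (6) give $\|z\|\le\delta^{3/8}$ and
$$\frac F{\|\xi^i\|}\le\Big(2D+\frac{\epsilon D}{\|z\|}\Big)\frac{\|z\|}{\|\xi^i\|}\le3\delta^{1/8}.$$
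By Lemmas 9(ii) and 10, the drift of $\log R^{(3)}$ is $\lambda_\perp-\lambda_\parallel+2\gamma+o(1)$.

In each case the drift is at most $-\gamma$ for small $\delta$, and the variance is bounded. If $\tau<\infty$, one of these finitely many processes is at least $\frac12\delta^{-1/8}e^{\gamma\tau}$ at time $\tau$. Lemma 12 concludes the proof, after renaming $\theta$. □

## D PROOF OF THE DICHOTOMY

For a pair, define the events

$$\mathcal R:=\{\operatorname{rate}(\eta)<0\},\qquad\mathcal S:=\{\operatorname{rate}(z)\le\lambda_\perp\}.$$

We first describe the dynamics on $\mathcal R$, and then show that $\mathcal R$ has full probability for distinct frequencies.

**Lemma 15.** *Let $\lambda_\perp<0$. Almost surely on $\mathcal R$, we have $t^{-1}\log\|z_t\|\to\lambda_\parallel$ if $\lambda_\parallel<0$, and $z_t\not\to0$ if $\lambda_\parallel\ge0$. In particular, $\mathbb P(\mathcal R\cap\mathcal S)=0$.*

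*Proof.* Start at an integer time and stop when $\eta$ exceeds one. A countable union over starting times covers $\mathcal R$, so we may use Lemma 9(ii) throughout. Put $y=\log\|z\|$, and regard $\ell,\omega$ as functions of $y\in(-\infty,\log2]$.

Let $\lambda_\parallel<0$. By (4), there is a continuous $\chi\ge0$, compactly supported in $(-\infty,\log2)$, that equals one on $\{\ell\ge0\}$. For large $A$, the function $\ell-\frac A2\chi\omega$ is bounded above by a negative constant. Choose $g$ with $g'(y)=\exp(-A\int_{-\infty}^y\chi)$, which lies between two positive constants. Then $g(y_t)$ has bounded variance and drift

$$g'\cdot\big(\ell-\tfrac A2\chi\omega\big)+O(\eta)\le-c+O(\eta)$$

for some $c>0$. The strong law for martingales gives $y_t\to-\infty$ on $\mathcal R$. The drift of $y$ then tends to $\lambda_\parallel$, and the strong law gives $y_t/t\to\lambda_\parallel$.

Let $\lambda_\parallel\ge0$. For small $\|z\|$ we have $\ell\ge-C\|z\|^2$ and $\omega\ge\sigma^2/2$. The drift of $y+e^y$ is then

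$$(1+\|z\|)\ell+\tfrac12\|z\|\omega+O(\eta)\ge-C\eta.\tag{7}$$

On $\mathcal R$, the right side is integrable at infinity. If $z_t\to0$, the martingale part of $y+e^y$ must therefore tend to $-\infty$. For a continuous local martingale this has probability zero. □

**Proposition 16.** *Let $\lambda_\perp<0$ and $p\ne q$. For the pair $X(p),X(q)$, we have $\mathbb P(\mathcal R)=1$.*

*Proof.* Apply Lemma 14 at the first time $\eta\le\delta$, and let $\delta\to0$. This shows that $\inf_t\eta_t>0$ almost surely on $\mathcal R^c$. Since $D_t\to0$ and $\xi\le D$, the ratio $\|z_t\|/D_t$ is then bounded for large $t$. By Lemma 13, $\mathcal R^c\subset\mathcal S$ up to a null set. It remains to prove that $\mathbb P(\mathcal S)=0$.

Let $f(x,y)$ be the probability of $\mathcal S$ for the pair with initial configurations $x,y$ and frequencies $p,q$. We claim that, for small $\delta$ and every $x$,

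$$f(x,y)\le C\delta^\theta\quad\text{for almost every }y\text{ with }D(y)<\delta.\tag{8}$$

Fix a coordinate plane in $\mathbb R^d$, with orthogonal projection $\mathrm{pr}$, and let

$$U:=\{y\in\mathcal M:D(y)<\delta,\ \|\mathrm{pr}\,y^1\|\ge d^{-1/2}\}.$$

Finitely many such sets cover $\{D<\delta\}$. Let $g$ be the rotation of this plane by a small angle $\vartheta>0$, applied to every token. Since $\|u-gu\|=2\sin(\vartheta/2)\|\mathrm{pr}\,u\|$ for $u\in\mathbb R^d$, the pair started at $y\in U$ and $gy$, with equal frequencies, satisfies

$$\eta_0\le(2+\sqrt d)\,\delta.\tag{9}$$

This bound does not depend on $\vartheta$.

Fix $x$, and let $I(y)$ be the indicator of $\mathcal S$, viewed as a jointly measurable function of $y$ and the noise. If $I(y)=I(gy)=1$, the triangle inequality shows that $\mathcal S$ also occurs for the pair started at $y$ and $gy$, both with frequency $q$. By (9) and Lemmas 14 and 15,

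$$\mathbb E[I(y)I(gy)]\le C\delta^\theta\qquad(y\in U).$$

Rotations act continuously on $L^1(\mathcal M)$. Thus $I\circ g\to I$ in $L^1(\mathcal M)$ as $\vartheta\to0$, for each realization of the noise. For every Borel set $B\subset U$, bounded convergence gives

$$\int_Bf(x,y)\,dy=\lim_{\vartheta\to0}\int_B\mathbb E[I(y)I(gy)]\,dy\le C\delta^\theta\operatorname{vol}(B).$$

This proves (8).

The exceptions to (8) form a null subset of $\mathcal M^2$. By Lemma 11(i, iii) and (E1), for almost every $t$ the pair $(X_t(p),X_t(q))$ avoids this set almost surely. The event $\mathcal S$ is invariant under time shifts, so for these $t$,

$$\mathbb P(\mathcal S)=\mathbb Ef\big(X_t(p),X_t(q)\big)\le C\delta^\theta+\mathbb P\big(D(X_t(q))\ge\delta\big).$$

Let $t\to\infty$, using Lemma 13, and then let $\delta\to0$. □

*Proof of Theorem 1.* Suppose that $\lambda_\perp<0$. The vector $X^i_t(p)-X^j_t(q)$ differs from $z_t$ by at most $D_t$, which decays at rate $\lambda_\perp<\min\{0,\lambda_\parallel\}$. Both assertions follow from Proposition 16 and Lemma 15.

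Suppose that $\lambda_\perp\ge0$, so that we are in case (i). Let $\varrho=\|X^i(p)-X^j(q)\|$. In Lemma 8 we have $\kappa(1)\le\alpha\le K(1)$ and $\beta\ge\kappa'(1)-C\varrho^2$. For small $\varrho$, the process $\log\varrho$ thus has drift at least $-C\varrho^2$ and variance at least $\kappa(1)/2$. As in (7), there is $b>0$ such that $\log\varrho+\varrho$ has nonnegative drift on $\{0<\varrho<b\}$.

Started in this region and stopped at $\varrho=b$, this process is a local submartingale that is bounded above. It cannot tend to $-\infty$, in finite or infinite time. By Lemma 11(iii), there are deterministic times $t_k\to\infty$ with $\varrho_{t_k}>0$ almost surely. A union over these starting times excludes $\varrho_t\to0$. □

## E PROOFS FOR THE RATE OF RESOLUTION

We now assume $\lambda_\perp<0<\lambda_\parallel$. The main step is to make Proposition 16 uniform as $\|p-q\|\to0$.

### E.1 UNIFORM ENTRY INTO THE CONE

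**Lemma 17.** *For $0<c<\lambda_\parallel$ there are $\nu,\eta_*,C>0$ such that every pair with $z_0\ne0$ satisfies*

$$\mathbb E\Big[\|z_t\|^{-\nu};\ \sup_{[0,t]}\eta<\eta_*\Big]\le\big(e^{ct}\|z_0\|\big)^{-\nu}+C.$$

*Proof.* While $\eta\le1$, the drift of $\|z\|^{-\nu}$ is $\nu\|z\|^{-\nu}\big(-\ell+\frac\nu2\omega+O(\eta)\big)$. By (4), the bracket is at most $-c$ when $\nu$, $\eta$ and $\|z\|$ are small. Hence the drift is at most $-c\nu\|z\|^{-\nu}+C'$ on $\{\eta<\eta_*\}$. Apply Itô's formula to $e^{c\nu t}\|z_t\|^{-\nu}$, stopped on leaving this set, and use Fatou's lemma. □

**Proposition 18.** *Let $w$ solve the variational equation along $X_t(p)$, with $w_0=0$ and $\|\dot p\|=1$. Set*

$$\hat D:=2D(X),\qquad\hat\xi:=\max_i\|w^i-w^1\|,\qquad\hat\eta:=\hat D+\frac{\hat\xi+\hat D}{\|w^1\|}.$$

*Then $\inf_t\hat\eta_t=0$ almost surely.*

*Proof.* We show that $\inf\hat\eta>0$ forces $w_t\to0$, and that $w_t\to0$ has probability zero.

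*Step 1.* Let $F=D(X)(\|w\|+1)$. We first check that, almost surely,

$$\operatorname{rate}(\hat\xi)\le\max\{\lambda_\perp,\operatorname{rate}(F)\}.\tag{10}$$

Take rationals $\beta>\lambda_\perp$ and $\gamma',A_1>0$, and stop when $F_t\ge A_1e^{\beta t}$. For $A_2$ large enough, Lemma 10 shows that Lemma 12 applies, with parameter $\gamma'$, to $A_2^{-1}e^{-(\beta+2\gamma')t}\|w^i_t-w^1_t\|$. Thus $\operatorname{rate}(\hat\xi)\le\beta+3\gamma'$ almost surely on the event that we never stop. Varying the rationals gives (10).

Let $\mu=\operatorname{rate}(w)$. We have $\mu<\infty$, since $\log(1+\|w\|^2)$ has bounded drift and variance. On $\{\inf\hat\eta>0\}$, the ratio $\|w\|/(\hat\xi+\hat D)$ is bounded for large $t$. Lemma 13 and (10) then give $\mu\le\lambda_\perp+\max\{\mu,0\}$. This forces $\mu<0$, so $w_t\to0$.

*Step 2.* Let $f(x,u)$ be the probability that $w_t\to0$ when $(X_0,w_0)=(x,u)$. The solution is affine in $u$, and its linear part is the Jacobian $J_t$ of the flow at $x$. For each realization, the set of $u$ for which $w_t\to0$ is empty or an affine subspace, and it is null unless $J_t\to0$. By Fubini's theorem, $f(x,u)\le\mathbb P_x(J_t\to0)$ for almost every $u$.

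Suppose that $D(x)<\delta$, and consider the pair started at $x$ and $gx$ as in (9), both with frequency $p$. Lemmas 14 and 17, with $c=\lambda_\parallel/2$, give

$$\mathbb P(\|z_t\|\le\|z_0\|)\le C\delta^\theta+e^{-c\nu t}+C\|z_0\|^\nu .$$

As $\vartheta\to0$, we have $(x-gx)/\vartheta\to u_*$ with $u_*^1\ne0$, and $z_t/\vartheta\to(J_tu_*)^1$ in probability. Therefore

$$\mathbb P\big(\|(J_tu_*)^1\|<\|u_*^1\|\big)\le C\delta^\theta+e^{-c\nu t}.$$

Letting $t\to\infty$ yields $\mathbb P_x(J_t\to0)\le C\delta^\theta$.

Hence $f\le C\delta^\theta$ almost everywhere on $\{D<\delta\}\subset T\mathcal M$. By Lemma 11(i, ii, iv), (E1) and the Markov property, for almost every $t$,

$$\mathbb P(w\to0)=\mathbb Ef(X_t,w_t)\le C\delta^\theta+\mathbb P(D(X_t)\ge\delta).$$

Let $t\to\infty$ and then $\delta\to0$. □

**Proposition 19.** *For any sequences $p_N\ne q_N$ and $t_N\to\infty$, the pairs $X(p_N),X(q_N)$ satisfy*

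$$\eta_{t_N}\to0\ \text{ in probability},\qquad\log\|z_{t_N}\|=\log\|p_N-q_N\|+O_{\mathbb P}(t_N).$$

*Proof.* Write $\epsilon_N=\|p_N-q_N\|$. Passing to subsequences, we may assume that $p_N\to p$, $q_N\to q$ and $(p_N-q_N)/\epsilon_N\to\dot p$. At each fixed time, $(\eta_t,\|z_t\|/\epsilon_N)$ converges in probability in $[0,\infty]\times[0,\infty)$. If $p\ne q$, the limit is the same quantity for the pair $X(p),X(q)$. If $p=q$, it is $(\hat\eta_t,\|w^1_t\|)$.

In both cases the first coordinate of the limit is continuous in $t$ and has infimum zero, by Proposition 16 or 18. The second coordinate is positive whenever the first is finite. Given $\delta>0$, there are therefore a finite set of times and a constant $A$ with the following property. For large $N$, with probability at least $1-\delta$, one of these times satisfies

$$\eta_t\le\delta,\qquad\big|\log(\|z_t\|/\epsilon_N)\big|\le A.$$

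Apply Lemma 14 at the first such time. Outside a further event of probability $C\delta^\theta$, we have $\eta\le3\delta^{1/4}$ from then on, and $\log\|z\|$ has bounded drift and variance. Since $\delta$ is arbitrary, both claims follow. □

### E.2 THE LIMITING LAW

Let $\mathsf Q_t$ be the semigroup of $k$ synchronized configurations, that is, of the $k$-point motion with kernel $K$. It acts on the set $E_k$ of $k$-tuples of distinct points.

**Lemma 20.** *The semigroup $\mathsf Q_t$ has a unique invariant law $\Pi_k$ on $E_k$. Fix $0<c<\lambda_\parallel$. Consider a sequence of times $t\to\infty$ and of families of $k$ solutions, such that every two members of a family satisfy $\eta_0\to0$ and $\|z_0\|\ge e^{-ct}$. Then the vector $Z_t$ of their first tokens converges in law to $\Pi_k$.*

*Proof.* Distinct synchronized configurations have $\eta\equiv0$. By Lemma 17, the function $\mathcal V(Z):=\sum_{a<b}\|Z^a-Z^b\|^{-\nu}$ satisfies $\mathsf Q_2\mathcal V\le e^{-2c\nu}\mathcal V+C$. Its sublevel sets are compact in $E_k$.

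Take a ball $U\subset O_k$ as in (E3). By Lemma 11(i, ii) and (E2), the lower semicontinuous function $\mathsf Q_1(\cdot,U)$ is positive on $E_k$. On each sublevel set of $\mathcal V$, the kernel $\mathsf Q_2$ therefore dominates a fixed nonzero measure. Under these drift and minorization conditions, Harris' theorem (Hairer & Mattingly, 2011) gives a unique invariant law $\Pi_k$ for $\mathsf Q_2$, and convergence to it in total variation, uniformly on sublevel sets. By uniqueness, $\Pi_k$ is invariant for every $\mathsf Q_t$ and is exchangeable.

Now fix a continuous function $f$ on $(\mathbb S^{d-1})^k$ and $\delta>0$. Apply Lemma 14, and Lemma 17 with a rate in $(c,\lambda_\parallel)$. They give a compact set $\mathcal K\subset E_k$ such that, for every fixed $T$,

$$\liminf\mathbb P(Z_{t-T}\in\mathcal K)\ge1-\delta .$$

Choose $T$ with $|\mathsf Q_Tf-\Pi_kf|\le\delta$ on $\mathcal K$. The diameters at time $t-T$ tend to zero in probability. By uniform continuity of the dynamics on the compact space $(\mathcal M\times\mathcal P)^k$, we get $\mathbb Ef(Z_t)-\mathbb E\,\mathsf Q_Tf(Z_{t-T})\to0$. Hence

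$$\limsup|\mathbb Ef(Z_t)-\Pi_kf|\le\delta(1+2\|f\|_\infty).\qquad\square$$

Because Lemma 20 holds along every deterministic sequence, it also applies after conditioning at a stopping time at which its hypotheses hold in probability.

*Proof of Theorem 4.* The diameters vanish by Proposition 19. Fix $c'\in(c,\lambda_\parallel)$. By the same proposition, at time $\sqrt t$ each pair has $\eta\to0$ in probability, and $\|z\|\ge e^{-c'(t-\sqrt t)}$ with probability tending to one. Restart at that time and apply Lemma 20.

For $k=2$, the proof of Lemma 8 shows that the overlap under $\mathsf Q_t$ is a diffusion with drift $b_K$ and variance $a_K$. It never reaches $1$. Its scale density near $-1$ is of order $(1+r)^{-(d-1)/2}$, so it does not reach $-1$ from the interior, and its invariant law has no atom there by Lemma 11(ii). This law is therefore the normalized speed measure (3). □

### E.3 THE SEPARATION DEPTH

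*Proof of Theorem 6.* Write $L=L_N$, $\lambda=\lambda_\parallel$ and $t_0=L^{1/4}$. The diameters vanish by Proposition 19, so we may take $i=j=1$. That proposition also gives $\log\|z_{t_0}\|=-L+O_{\mathbb P}(L^{1/4})$. Together with Lemma 14, it provides a sequence $\delta_N\to0$ such that

$$\zeta:=\inf\{t\ge t_0:\eta_t>\delta_Ne^{-\gamma(t-t_0)}\}$$

is infinite with probability tending to one.

Fix a small $b>0$, and let $T:=\inf\{t\ge t_0:\|z_t\|\ge b\}$. On $[t_0,T\wedge\zeta)$ and for large $N$, the drift of $\|z\|^2$ is

$$\big(2\ell+2\omega+O(\eta)\big)\|z\|^2\ge\lambda\|z\|^2 .$$

Since $\|z\|\le2$, it follows that $\mathbb E\int_{t_0}^{T\wedge\zeta}\|z_t\|^2dt\le4/\lambda$. As $1-r=\|z\|^2/2$, the errors in Lemma 9(ii) and (4) have integrals of order $O_{\mathbb P}(1)$. By the Dambis–Dubins–Schwarz theorem there is a standard Brownian motion $B$ such that, uniformly on $[t_0,T\wedge\zeta]$,

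$$\log\|z_t\|=-L+\lambda t+B\big(\sigma^2t+O_{\mathbb P}(L^{1/4})\big)+O_{\mathbb P}(L^{1/4}).\tag{11}$$

The supremum of $|B|$ on $[0,CL]$ is $O_{\mathbb P}(\sqrt L)$, so (11) gives $T=L/\lambda+O_{\mathbb P}(\sqrt L)$. The oscillation of $B$ within distance $O(\sqrt L)$ of $\sigma^2L/\lambda$ is $o_{\mathbb P}(\sqrt L)$. Evaluating (11) at $T$ now yields

$$\lambda T=L-B(\sigma^2L/\lambda)+o_{\mathbb P}(\sqrt L).$$

Consequently $\mathbb P(T\le t_N-L^{1/4})\to\Phi(a)$ and $\mathbb P(T>t_N)\to1-\Phi(a)$.

On the first event, restart at $T$. Lemma 20 shows that the conditional law of the overlap at time $t_N$ approaches $\pi$. On the second event, the overlap lies within $b^2/2$ of one. Letting $N\to\infty$ and then $b\to0$ proves the theorem. □

*Proof of Corollary 7.* Here $\|p_N-q_N\|=\sqrt2/N$. Put $t=c\log N$ and keep the notation of the preceding proof. If $c\lambda<1$, then $t<T$ with probability tending to one, and (11) applies. If $c\lambda\ge1$, then (11) gives $\log\|z_t\|\ge-o_{\mathbb P}(L)$ on $\{t\le T\}$. On $\{t>T\}$, Lemma 17 applied at $T$ gives $\log\|z_t\|=O_{\mathbb P}(1)$. In all cases,

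$$\frac{\log\|z_t\|}{\log N}\to\min\{c\lambda_\parallel-1,0\}\quad\text{in probability}.$$

Suppose that the edit replaces $v^i$ by $v^j$. Proposition 19 implies that $\sup_p\mathbb ED(X_u(p))\to0$ as $u\to\infty$. Lemma 9(i) therefore gives

$$\log\|X^i_t(p_N)-X^j_t(p_N)\|=\lambda_\perp t+o_{\mathbb P}(t).$$

With probability tending to one, $\eta_t\le1/2$. On this event, the distance at each unedited position lies between $\frac12\|z_t\|$ and $\frac32\|z_t\|$. The distance at the edited position differs from $\|X^i_t(p_N)-X^j_t(p_N)\|$ by at most $\frac32\|z_t\|$. Hence $\Delta_t$ is within constant factors of $\max\{\|z_t\|,\|X^i_t(p_N)-X^j_t(p_N)\|\}$, which proves the claim. □
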